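# Noise instability of trained Fourier neural operators: a rigorous comparison with DeepONet

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. found that very small input noise can ruin the predictions of a trained Fourier neural operator (FNO) while barely affecting DeepONet, and they suggested that the instability might be inherent. We prove such a separation for infinitely wide GELU networks trained by gradient flow, at every depth, dimension and number of retained modes. The inputs are built from Matérn fields on a grid with $N$ points per direction.

On clean inputs, the error of both networks tends to zero. DeepONet has a Lipschitz constant bounded independently of $N$ and of the training time $t$. The error of FNO under bounded random noise is at least $t^c$, with probability bounded below, for $N^C\le t\le \exp(N^\gamma)$. For a finite training set it is at least $\exp(cN^\gamma)$ at convergence. This happens with exact outputs of the advection equation, and for every operator if the outputs carry polynomially small errors. The main tool is a propagation-of-smallness theorem for holomorphic functions on the sampled graph of a Gaussian field.

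## 1. Introduction

DeepONet [2] and FNO [3] are two standard architectures for learning maps between function spaces. Among the 16 benchmarks of Lu et al. [1], the largest difference between them concerned noise. In an advection example, a 0.1% perturbation of the input gave a relative error of 270% for FNO and 0.36% for DeepONet. Whether FNO tends to learn an unstable map was left open.

Later theoretical comparisons concern approximation, where FNO is universal [4] and can be much more efficient than DeepONet [5]. Nguyen and Mücke [6] proved in-distribution convergence rates for two-layer neural operators in the kernel regime with early stopping. The infinite-width covariance of FNO was computed in [7], and a regularizer against input perturbations was proposed in [8].

Related effects are known outside operator learning. They include the Runge phenomenon and its general form [9], catastrophic overfitting of noisy labels [10], and the loss of robustness caused by noiseless interpolation in high-dimensional linear models [11]. We know of no earlier theorem that separates the two trained architectures in favor of DeepONet.

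Our contributions are the following.

- Both networks become accurate on clean inputs, and DeepONet remains uniformly Lipschitz (Theorems 4.1 and 4.2).
- On the same data, the error of FNO under noise grows like a power of the training time. The growth starts after a time polynomial in $N$ (Theorem 4.3).
- A bounded holomorphic function that is small at the sampled points of a Matérn graph is small throughout a complex neighborhood (Theorem 4.4). In particular, these graphs are almost surely non-pluripolar, however large their smoothness index. Diederich and Fornæss [12] constructed a smooth non-pluripolar curve, while quasianalytic curves are pluripolar [13].

The mechanism is the pointwise path of the Fourier layer. Through it, FNO represents an output as a function of both $x$ and $s=v(x)$, and the data constrain that function only on the graph of $v$. Gradient flow fits fine details of the output with functions that are tiny on the graph and huge next to it. Noise moves the evaluation points off the graph. In DeepONet, $x$ and $v$ enter separate factors.

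The theorems concern the infinite-width kernel regime and the GELU activation, which is commonly used in FNO [15]. The experiments in [1] used finite ReLU networks, and we do not claim to reproduce their numbers.

Sections 2 and 3 describe the data and the networks. Section 4 states the results, and Section 5 summarizes them. All proofs are in the Appendix.

## 2. Operator learning

### 2.1 Problem setup

Let $\Gamma$ be the uniform grid with $M=N^d$ nodes on the torus $[0,1)^d$. For grid functions, put $\langle v,w\rangle=M^{-1}\sum_{x\in\Gamma}v(x)w(x)$, with norm $\|\cdot\|$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\bar v$ for the grid mean. Fix $K\ge0$. For $N>2K$, let $P_K$ be the discrete Fourier projection onto the modes $|k|_\infty\le K$.

A *Matérn field* of smoothness $r>0$ is a centered Gaussian field with covariance $c_1(c_2-\Delta)^{-r-d/2}$, where $c_1,c_2>0$. Its paths are in $C^{r'}$ for all $r'<r$. The Burgers and Navier–Stokes benchmarks of [1] have $r=3/2$.

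Draw independent copies $\varphi_1,\dots,\varphi_n$, with $n$ fixed, and fix an amplitude $\varepsilon\in(0,1]$. The input distribution $\pi$ is the law of
$$v=(\varepsilon\varphi_I+g)|_\Gamma .$$
Here $I$ is uniform on $\{1,\dots,n\}$. Independently, $g$ has a compactly supported law $\nu$ on the mean-zero trigonometric polynomials with modes $|k|_\infty\le K$.

The choice $\nu=\delta_0$ gives an ordinary training set of $n$ samples. Other choices give a continuum of inputs. We train on $\pi$ itself, so the clean error is also the test error under $\pi$.

At test time the input is $v+\lambda\xi$ with $|\lambda|\le\delta\le 1$. The entries $\xi_x\in[-1,1]$ are independent, with densities at most $\Lambda$. Uniform and truncated Gaussian noise are examples.

### 2.2 Data types

Fix $b>0$. We allow two types of outputs $u$.

**Type I: exact outputs.** Here $u=\mathcal G(\varepsilon\varphi_I+g)|_\Gamma$, where $\mathcal G$ is a real Fourier multiplier with bounded symbol $\mu$. We consider those $N$ for which every residue class of $\mathbb Z^d$ modulo $N$ contains $k,k'$ with
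$$|k|,|k'|\le N^b,\qquad |\mu(k)-\mu(k')|\ge N^{-b}.\tag{2.1}$$
Advection by half a period satisfies (2.1) for large odd $N$. The solution operator of $u-\Delta u=v$ satisfies it for all large $N$. In both cases $b=3$ works.

**Type II: any operator, with small errors.** Here $\nu=\delta_0$, and $\mathcal G$ is any measurable map between spaces of continuous periodic functions. The $i$th output is $\mathcal G(\varepsilon\varphi_i)|_\Gamma$ plus independent $\mathcal N(0,N^{-2b})$ errors at the nodes.

In both cases $u_i$ denotes the output for $I=i$ and $g=0$. The *data* are the independent pairs $(\varphi_i,u_i)$. Constants $c,C$ never depend on $N$ or on the training time.

**Lemma 2.1.** *For large $N$ and $|w|=1$, the conditional density of $w\cdot u_i$ given $\varphi_i|_\Gamma$ is at most $N^C$.*

The proof is in Section S1.

## 3. Operator regression networks

Let $\sigma(x)=x\Phi(x)$ be the GELU. Put $V(a,a',c)=\mathbb E\,\sigma(Y)\sigma(Y')$, where $(Y,Y')$ is centered Gaussian with variances $a,a'$ and covariance $c$. For a kernel $\Sigma$, write
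$$V[\Sigma](X,X')=V\big(\Sigma(X,X),\Sigma(X',X'),\Sigma(X,X')\big).$$
Define $\dot V[\Sigma]$ in the same way from $\partial_cV=\mathbb E\,\sigma'(Y)\sigma'(Y')$.

With Gaussian initialization in the neural tangent parametrization, the infinite-width covariance and tangent kernels satisfy [16, 17]
$$\Sigma^l=1+\mathcal A_lV[\Sigma^{l-1}],\qquad 
\Theta^l=\Sigma^l+\mathcal A_l\big(\dot V[\Sigma^{l-1}]\,\Theta^{l-1}\big),\qquad 2\le l\le L.\tag{3.1}$$
Here $L\ge2$, and $\mathcal A_l$ is the identity for a dense or pointwise layer. We take these kernels as the definition of the two models. Both receive the coordinates through $\mathbf e(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$.

### 3.1 DeepONet

The branch net starts from $\Sigma^1=\Theta^1=1+\langle v,v'\rangle$. The trunk net starts from $\Sigma^1=\Theta^1=1+\mathbf e(x)\cdot\mathbf e(x')$. With the $p^{-1/2}$ scaling of [1] for the sum of $p$ branch–trunk products, the tangent kernel is
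$$\Theta_{\rm br}(v,v')\,\Sigma_{\rm tr}(x,x')+\Sigma_{\rm br}(v,v')\,\Theta_{\rm tr}(x,x').\tag{3.2}$$

### 3.2 FNO

It is useful to treat the value sent through the pointwise path as a free variable. We therefore define the kernels on triples $X=(v,x,s)\in\mathbb R^\Gamma\times\mathbb R^d\times\mathbb R$. The prediction of a function $f$ of such triples is
$$f(v)(x)=f(v,x,v(x)),\qquad x\in\Gamma.$$
A Fourier layer acts on a kernel $\Sigma$ by
$$\mathcal A\Sigma(X,X')=\Sigma(X,X')+\frac1{M^2}\sum_{y,y'\in\Gamma}\ \sum_{|k|_\infty\le K}\cos\big(2\pi k\cdot(x-y-x'+y')\big)\,\Sigma(X_y,X'_{y'}),$$
where $X_y=(v,y,v(y))$. The first term is the pointwise path.

The linear lifting and the first Fourier layer give
$$\Sigma^0=1+\mathbf e(x)\cdot\mathbf e(x')+ss',\qquad \Sigma^1=1+\mathcal A\Sigma^0,\qquad\Theta^1=\Sigma^1+\mathcal A\Sigma^0.$$
Each later $\mathcal A_l$ is $\mathcal A$ or the identity. The tangent kernel is $\Theta=\Theta^L$.

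We can write $\Sigma^1(X,X')=Z(X)\cdot Z(X')$, with a feature vector $Z$ whose dimension does not depend on $N$. Its coordinates include $1$, $\mathbf e(x)$, $s$, and the real and imaginary parts of $\hat v(k)e^{2\pi ik\cdot x}$ for $|k|_\infty\le K$. In particular, $\bar v$ and $P_Kv(x)$ are linear in $Z$.

### 3.3 Training

Let $\mathcal H$ be the reproducing kernel Hilbert space of either tangent kernel. Let $\mathcal R f(v,x)=f(v)(x)$, viewed in $L^2(\pi\otimes{\rm unif}(\Gamma))$. After subtracting the network at initialization, gradient flow on the squared loss with outputs $y$ is
$$\dot f_t=-\mathcal R^*(\mathcal Rf_t-y),\qquad f_0=0.$$
We write $f_t[y]$ for the solution, which is linear in $y$, and put $f_t=f_t[u]$. For a finite training set, $f_\infty$ denotes the limit.

If $y=\mathcal RF+y'$, the spectral theorem gives
$$\|f_t[y]\|_{\mathcal H}\le\|F\|_{\mathcal H}+\sqrt t\,\|y'\|_{L^2},\qquad
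\|\mathcal Rf_t[y]-y\|_{L^2}\le t^{-1/2}\|F\|_{\mathcal H}+\|y'\|_{L^2}.\tag{3.3}$$
When $y'=0$, these bounds include $t=\infty$.

## 4. Theoretical comparison

### 4.1 Accuracy and stability

**Theorem 4.1 (clean inputs).** *For both networks, $\mathbb E_\pi\|f_t(v)-u\|^2\to0$ in probability as $\min(N,t)\to\infty$.*

**Theorem 4.2 (stability of DeepONet).** *For every $\theta\in(0,1)$ there is $C$ such that, for each $N\ge C$, with probability at least $1-\theta$ over the data,*
$$\|f_t(v')-f_t(v)\|\le C\|v'-v\|$$
*for all $t$, all $v\in\operatorname{supp}\pi$, and all $v'$ with $\|v'-v\|\le1$.*

Both are proved in Section S3. The next theorem is the main result.

**Theorem 4.3 (instability of FNO).** *Let $\theta\in(0,1)$, and assume one of the following.*

*(a) $r>1$, the amplitudes $\varepsilon,\delta\in(0,1]$ are arbitrary, and $q>0$ is sufficiently small.*

*(b) $r>0$ and $q<1$ are arbitrary, $\delta$ is sufficiently small given $q$, and $\varepsilon$ is sufficiently small given $q$ and $\delta$.*

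*The smallness thresholds do not depend on $N$ or $t$. Then there are $c,\gamma,C>0$ with the following property. For each $N\ge C$ and each $t\in[N^C,\exp(N^\gamma)]$, with probability at least $1-\theta$ over the data, all pairs $(v,\xi)$ outside a set of probability $C/N$ satisfy*
$$t^c\le\|f_t(v+\lambda\xi)-u\|\le C\sqrt t$$
*for at least a fraction $q$ of the amplitudes $\lambda\in[-\delta,\delta]$.*

*If $\nu=\delta_0$, the same holds for each $t\in[\exp(N^\gamma),\infty]$ with the lower bound $\exp(cN^\gamma)$.*

The proof is in Section S5. Case (b) describes inputs that the retained modes resolve up to a small remainder. For these, failure under noise has probability as close to one as desired.

### 4.2 Propagation of smallness from a random graph

Let $U=[0,1]^d\times[-B,B]$. Let $\Omega'\Subset\Omega\subset\mathbb C^{d+1}$ be products of open ellipses whose foci are the endpoints of the sides of $U$.

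**Theorem 4.4.** *Let $\varphi$ be a Matérn field and $\theta\in(0,1)$. There are $A\ge1$ and $\gamma>0$ such that the following holds for each large $N$, outside an event of probability $\theta$. If $\sup|\varphi|\le B$, then every holomorphic $h$ on $\Omega$ with $|h|\le1$ satisfies*
$$\Big(\sup_{\Omega'}|h|\Big)^A\le\max_{x\in\Gamma}|h(x,\varphi(x))|+\exp(-N^\gamma).\tag{4.1}$$

The proof is in Section S4. The exponent $A$ does not depend on $N$ or on how small $h$ is. This is what gives a power of $t$ in Theorem 4.3.

Letting $N\to\infty$ and applying (4.1) to polynomials $Q$ gives $\sup_\Omega|Q|\le C^{\deg Q}\sup_{{\rm graph}\,\varphi}|Q|$. Since $\theta$ and $B$ are arbitrary, Siciak's criterion [20] shows that the graph is almost surely non-pluripolar.

### 4.3 Advection equation

**Problem setup.** Take $d=1$, $\mathcal Gv=v(\cdot-\frac12)$, odd $N$, $r=3/2$ and $\varepsilon=1$. The operator is an isometry, and the outputs are exact.

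**Results.** Table 1 lists the conclusions as $N\to\infty$. The lower bounds hold in the sense of Theorem 4.3(a).

| Error | DeepONet | FNO |
|---|---|---|
| Clean inputs, $t\ge N^C$ | $o(1)$ | $o(1)$ |
| Noisy inputs, $N^C\le t\le \exp(N^\gamma)$ | $\le C\delta+o(1)$ | $\ge t^c$ |
| Noisy inputs, finite training set, $t=\infty$ | $\le C\delta+o(1)$ | $\ge\exp(cN^\gamma)$ |

**Table 1. The two networks trained on the same data.**

## 5. Summary

In the kernel regime, small clean error implies small error under noise for DeepONet, but not for FNO. After polynomial training time, the noisy error of FNO exceeds any prescribed power of the resolution, even for a linear isometry learned from exact outputs. The analysis does not determine the optimal exponent $c$ or treat a single prescribed noise amplitude. It also leaves open ReLU networks and training with feature learning.

# Appendix

## S1. Proof of Lemma 2.1

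For Type II, the conditional law is a convolution with $\mathcal N(0,N^{-2b})$.

For Type I it is Gaussian. Let $\lambda_k$ be the eigenvalues of the Matérn covariance, and put $\tilde w(k)=\sum_{x\in\Gamma}w_xe^{2\pi ik\cdot x}$. The conditional variance is
$$\varepsilon^2\min_{w'\in\mathbb R^\Gamma}\sum_{k\in\mathbb Z^d}\lambda_k\,|\mu(k)\tilde w(k)-\tilde w'(k)|^2.$$
Both transforms are $N$-periodic. In each residue class, the two frequencies in (2.1) therefore contribute at least
$$\tfrac12\min(\lambda_k,\lambda_{k'})\,|\mu(k)-\mu(k')|^2\,|\tilde w(k)|^2\ge N^{-C}|\tilde w(k)|^2.$$
Parseval's identity completes the proof. ∎

## S2. Two properties of the FNO kernel

We first record two facts about GELU.

Let $\varsigma$ be the convolution of ReLU with the standard Gaussian density. Then $\sigma=\varsigma-\varsigma''$, so
$$V(a,a',c)=(1-2\partial_a)(1-2\partial_{a'})V_{\rm ReLU}(1+a,1+a',c).$$
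By [21], $2\pi V_{\rm ReLU}(a,a',c)=\sqrt{aa'-c^2}+c\arccos(-c/\sqrt{aa'})$. Hence $V$ is holomorphic near every point of the closed cone $\{a,a'\ge0,\ c^2\le aa'\}$.

Mehler's formula gives $V=\sum_kH_k(a)H_k(a')c^k/k!$, where $H_k(a)=\mathbb E\,\sigma^{(k)}(Y)$ for $Y\sim\mathcal N(0,a)$. Here $H_1=\frac12$, and
$$H_{2l+2}(a)=\frac{(-1)^l(2l-1)!!}{\sqrt{2\pi}}\,(1+a)^{-l-1/2}\Big(1+\frac{2l+1}{1+a}\Big).\tag{S1}$$
Thus $V[\Sigma]\succeq\Sigma/4$ in the order of positive semidefinite kernels. Since also $\mathcal A\Sigma\succeq\Sigma$, every recursion (3.1) satisfies
$$\Theta^L\succeq\Sigma^L\succeq4^{2-L}V[\Sigma^1].\tag{S2}$$

In the next two lemmas, $\mathcal H$ is the FNO space.

**Lemma S1 (holomorphic extension).** *For every $B$ there are $\rho_0,C>0$ with the following property. If $f\in\mathcal H$, $|v|_\infty\le B$ and $|\xi|_\infty\le1$, then*
$$(\lambda,x,s)\mapsto f(v+\lambda\xi,x,s)$$
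*extends holomorphically to the $\rho_0$-neighborhood of $\{0\}\times[0,1]^d\times[-B,B]$ in the maximum norm. The extension is bounded by $C\|f\|_{\mathcal H}$.*

*Proof.* Perturb bounded real triples $X,X'$ by complex amounts of maximum norm at most $\rho_1$. By induction on $l$, the kernels $\Sigma^l,\Theta^l$ are holomorphic in the perturbations and change by at most $C\rho_1$, provided $\rho_1$ is small. Indeed, $V$ is holomorphic near the compact set of real covariance triples that occur. Also, $\mathcal A$ is a fixed finite sum of averages with entire weights. No constant depends on $N$.

For a smooth kernel, the reproducing property gives $|\partial^\kappa f|^2\le\|f\|_{\mathcal H}^2\,\partial^\kappa\partial'^\kappa\Theta$, where the right side is evaluated on the diagonal. Apply this in the $d+2$ variables $(\lambda,x,s)$. Cauchy's estimate yields $|\partial^\kappa f|\le C\|f\|_{\mathcal H}\,\kappa!\,\rho_1^{-|\kappa|}$ for all multi-indices $\kappa$, at all real points near the box. The Taylor series provide the extension. ∎

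**Lemma S2 (polynomials have small norm).** *For every $B$ and $\alpha\in(0,1]$ there is $\kappa\in(0,\alpha]$ with the following property. Let $\tau\ge1/\kappa$. Let $P$ be a polynomial in $Z$ of degree at most $\kappa\tau$, whose coefficients have absolute sum $|P|_1\le e^{\kappa\tau}$. Then there is $F=\omega P\in\mathcal H$, with $0\le\omega\le1$, such that*
$$\|F\|_{\mathcal H}\le e^{\alpha\tau},\qquad |F-P|\le e^{-\tau}\quad\text{whenever } |v|_\infty,|s|\le B.$$

*Proof.* Use the constant coordinate of $Z$ to make $P$ homogeneous of degree $2l+2$, with $l\le\kappa\tau$. Put
$$a=|Z|^2,\qquad y=\frac a{1+a},\qquad w_i=1+(2l+2i+1)(1-y),\qquad F_i=(1+a)^{-l-1/2}y^iw_iP.$$
By (S1), $F_i$ is a constant multiple of $H_k(a)\,a^iP$ with $k=2l+2i+2$.

The norm associated with the kernel $(Z\cdot Z')^k$ is the Hilbert–Schmidt norm of the symmetric coefficient tensor. It is submultiplicative and at most one on monomials. On $|Z|^{2i}$ its square is $\prod_{i'<i}\frac{\dim Z+2i'}{1+2i'}\le C(i+1)^C$. Also $\sqrt{k!}/(k-3)!!\le Ck^2$. Hence (S2) gives
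$$\|F_i\|_{\mathcal H}\le C(l+i+1)^C|P|_1.$$

Write $(1-y)^{-l-1/2}=\sum_ic_iy^i$. Define $\beta_{-1}=0$ and
$$(2l+2i+2)\beta_i=(2l+2i-1)\beta_{i-1}+c_i.$$
Then, for every $\vartheta>0$,
$$0\le\beta_i\le c_0+\dots+c_i\le e^{\vartheta i}(1-e^{-\vartheta})^{-l-1}.$$
Comparing coefficients gives $\sum_i\beta_iy^iw_i=(1+a)^{l+1/2}$. Therefore $\sum_i\beta_iF_i=P$, and every term is a nonnegative multiple of $P$.

On the given bounded set, $y\le e^{-2\vartheta_0}$ for some $\vartheta_0>0$. Take $\vartheta=\alpha\vartheta_0/6$, and let $F$ be the sum over $i\le\lceil3\tau/\vartheta_0\rceil$. Then
$$\|F\|_{\mathcal H}\le C\tau^CC_\alpha^{\kappa\tau}e^{\alpha\tau/2},\qquad |F-P|\le C\tau^CC_\alpha^{\kappa\tau}e^{-3\tau}.$$
A sufficiently small $\kappa$ gives both claims. ∎

## S3. Proofs of Theorems 4.1 and 4.2

**FNO.** Almost surely, the grid means of the $\varepsilon\varphi_i$ converge to distinct limits. Let $\chi_i$ be the Lagrange polynomials of these grid means, so that $\chi_i(\bar v)=\mathbf 1_{I=i}$. For Type I,
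$$u(x)=\mathcal GP_Kv(x)+\sum_i\chi_i(\bar v)\,\varepsilon\,(\mathcal G\varphi_i-\mathcal GP_K\varphi_i)(x).$$
For Type II, $u=\sum_i\chi_i(\bar v)\,\mathcal G(\varepsilon\varphi_i)$ up to an error that tends to zero in probability.

Approximate the continuous functions in these formulas by trigonometric polynomials. For each $\eta>0$, this gives a polynomial in $Z$ within $\eta+o(1)$ of $u$ in $L^2$. Its degree and coefficients are bounded independently of $N$. Lemma S2, with a fixed large $\tau$, and (3.3) bound the clean error by $C_\eta t^{-1/2}+2\eta+o(1)$. This proves Theorem 4.1 for FNO.

**DeepONet.** The trunk kernels are even functions of $x-x'$. The real orthonormal Fourier basis $(\psi_k)$ on $\Gamma$ therefore diagonalizes both. Call the eigenvalues $a_k$ for $\Sigma_{\rm tr}$ and $a_k'$ for $\Theta_{\rm tr}$.

By (S1) and (S2), $\Sigma_{\rm tr}$ dominates a positive multiple of every positive even power of $1+\mathbf e(x)\cdot\mathbf e(x')$. Hence all its Fourier coefficients are positive. Aliasing only adds such coefficients, so each $a_k$ has a positive lower bound independent of $N$.

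By (3.2), the coefficient $\langle f_t(v),\psi_k\rangle$ follows a scalar kernel flow. The flow runs for time $(a_k+a_k')t$, and its kernel $\Theta_k$ is a convex combination of $\Theta_{\rm br}$ and $\Sigma_{\rm br}$. Uniformly in $k$ and $N$,
$$\Theta_k\succeq c\langle v,v'\rangle,\qquad 
\Theta_k(v,v)+\Theta_k(v',v')-2\Theta_k(v,v')\le C\|v-v'\|^2\tag{S3}$$
on bounded sets. The first bound follows from (S2). The second holds because the branch kernels are fixed smooth functions of $\|v\|^2$, $\|v'\|^2$ and $\langle v,v'\rangle$.

Almost surely, the $\varphi_i$ and the nonconstant retained modes are linearly independent. Their grid Gram matrix thus converges to a nonsingular matrix. Consequently there is a linear map $G_N$, vanishing on the orthogonal complement of their span, with $G_Nv=u$ on $\operatorname{supp}\pi$. For Type II we set it to zero on the nonconstant retained modes. For large $N$, we have $\|G_N\|_{\rm HS}\le C$ with probability at least $1-\theta$.

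The target of the $k$th flow is $\langle v,G_N^*\psi_k\rangle$. By (S3), its kernel norm is at most $C\|G_N^*\psi_k\|$. Now (3.3) and (S3) give
$$\|f_t(v')-f_t(v)\|^2\le C\sum_k\|G_N^*\psi_k\|^2\,\|v'-v\|^2\le C\|v'-v\|^2,$$
which is Theorem 4.2.

The squared clean error is at most $C\sum_k\|G_N^*\psi_k\|^2\min\{1,(a_kt)^{-1}\}$. The outputs are samples of continuous functions, up to vanishing errors. The high-frequency tail of this sum is therefore uniformly small for large $N$. Each remaining term tends to zero, which proves Theorem 4.1 for DeepONet. ∎

## S4. Proof of Theorem 4.4

We use Demailly's approximation theorem [14, Proposition 3.1] in the following form. Let $\psi$ be plurisubharmonic on a bounded pseudoconvex domain $\Omega\subset\mathbb C^{d+1}$, and let $k\ge1$ be an integer. There is a Hilbert-space-valued holomorphic map $Y$ on $\Omega$ such that
$$k\psi(z)-C\le\log\|Y(z)\|\le k\sup_{B(z,\varrho)}\psi+(d+1)\log(1/\varrho)+C\tag{S4}$$
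whenever $\varrho<\operatorname{dist}(z,\partial\Omega)$. The constant depends only on $d$ and the diameter of $\Omega$.

Let $\Gamma'=\Gamma\cap[0,\frac12)^d$. We call the points $(x,\varphi(x))$ with $x\in\Gamma'$ *graph nodes*.

**Step 1: polynomials vary rapidly at few graph nodes.** For a large integer $\ell$, put $D=\ell^5$ and $E=e^\ell/(d+1)$. Let $\mathcal W_\ell$ be the family of sets
$$W=\{z\in U:\|\partial_iQ(z)\|>E\|Q(z)\|\}.$$
Here $i\le d+1$, and $Q$ is a Hilbert-space-valued polynomial of degree at most $D$ in each variable. Each set is defined by one real polynomial inequality, so $\mathcal W_\ell$ has VC dimension at most $(2D+1)^{d+1}$.

A line in direction $i$ meets $W$ in at most $D+1$ intervals, of total length at most $4D^2/E$. For scalar $Q$, the inequality $|Q'/Q|>E$ forces a root within distance $D/E$, which gives length at most $2D^2/E$. For general $Q$, pair it with a standard complex Gaussian vector $\zeta$ in the span of its coefficients. At a point of $W$, the Hermitian form
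$$|\langle Q',\zeta\rangle|^2-E^2|\langle Q,\zeta\rangle|^2$$
has positive trace and at most one eigenvalue of each sign. It is therefore positive with probability at least $\frac12$, and Fubini's theorem gives the length bound.

For either a horizontal or the vertical direction $i$, it follows that the vertical sections $W_x$ satisfy
$$\frac1{|\Gamma'|}\sum_{x\in\Gamma'}\operatorname{length}(W_x)\le C\big(D^2e^{-\ell}+D/N\big).\tag{S5}$$

For an integer $4\le H\le N$, split $\Gamma'$ into residue classes with step $\lfloor N/H\rfloor$ in each index. Each class $S$ has at least $cH^d$ points and is $(2H)^{-1}$-separated.

Put $k_0=\lceil r+d/2\rceil$. The variance of $\sum_{x\in S}c_x\varphi(x)$ dominates a constant times the squared Sobolev norm of order $-k_0$ of $\sum c_x\delta_x$. Testing against disjoint bumps of radius $(4H)^{-1}$ bounds it below by $cH^{-2k_0}\sum c_x^2$.

Thus $\varphi|_S$ has the law of a Gaussian vector plus independent white noise of size $cH^{-k_0}$. Conditionally on that vector, the graph nodes over $S$ are independent. Each lies in $W$ with probability at most $CH^{k_0}\operatorname{length}(W_x)$.

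For $|S|$ independent points, the expected uniform deviation of empirical frequencies over a VC class is at most $C({\rm VC}/|S|)^{1/2}$. This follows from symmetrization and the entropy bound [18], and does not require identical distributions.

Let $\Delta_\ell$ be the largest fraction of graph nodes contained in a member of $\mathcal W_\ell$. Averaging over the classes and using (S5), we obtain
$$\mathbb E\Delta_\ell\le C(D^{d+1}/H^d)^{1/2}+CH^{k_0}\big(D^2e^{-\ell}+D/N\big).$$
Choose $H$ to be a large fixed power of $\ell$, then $\gamma$ small and $\ell_0\ge2/\theta$ large. This gives
$$(d+1)(D+1)^{d+1}\,\mathbb E\Delta_\ell\le1/\ell\qquad\text{for }\ell_0\le\ell\le N^{2\gamma}.$$
Sum over the scales $\ell=\ell_0,2\ell_0,4\ell_0,\ldots\le N^{2\gamma}$. By Markov's inequality, outside an event of probability $\theta$,
$$\sum_\ell(d+1)(\ell^5+1)^{d+1}\Delta_\ell<1.\tag{S6}$$
From now on assume (S6) and $\sup|\varphi|\le B$.

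**Step 2: comparison of successive scales.** We may assume $0<\sup_{\Omega'}|h|<1$, since otherwise $h$ is constant. Put
$$\psi=\frac{\log|h|}{\log(1/\sup_{\Omega'}|h|)},\qquad \psi_\ell(z)=\sup_{B(z,e^{-\ell})}\psi.$$
Then $\psi\le0$ and $\sup_{\Omega'}\psi=-1$. Such plurisubharmonic functions form a relatively compact family in $L^1_{\rm loc}(\Omega)$. Their suprema over balls of a fixed small radius centered in $U$ are therefore uniformly bounded below. Convexity of the supremum in the logarithm of the radius gives
$$\psi_\ell(z)\ge-C_0\ell\qquad(z\in U,\ \ell\ge\ell_0).\tag{S7}$$

Say that $z\in U$ *drops at scale $\ell$* if $\psi_{2\ell}(z)<\psi_\ell(z)-1/\ell$. Take $Y$ from (S4) with $k=\ell^3$. If $z$ drops, there is $z'\in B(z,e^{-\ell})$ with
$$\log\|Y(z')\|\ge k\psi_\ell(z)-C,\qquad 
\log\|Y(z)\|\le k\psi_\ell(z)-\ell^2+2(d+1)\ell+C.$$
For $\ell_0$ large, these bounds and (S7) imply $\|Y(z')\|\ge10\|Y(z)\|$ and $\|Y(z')\|\ge e^{-C\ell^4}$.

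Since $\psi\le0$, the map $Y$ is bounded by a constant on a product of ellipses between $\Omega'$ and $\Omega$. Its Chebyshev truncation $Q$ of degree $D=\ell^5$ in each variable is therefore within $Ce^{-c\ell^5}$ of $Y$ on $\Omega'$. Hence $\|Q(z')\|>3\|Q(z)\|$. The polynomial $Q$ does not depend on $z$.

Consider the at most $(d+1)(D+1)^{d+1}$ members of $\mathcal W_\ell$ generated by $Q$ and its derivatives. If $z$ belonged to none of them, every derivative of order $i$ at $z$ would have norm at most $E^i\|Q(z)\|$. Taylor's formula would then give
$$\|Q(z')\|\le\exp\big((d+1)Ee^{-\ell}\big)\|Q(z)\|=e\,\|Q(z)\|,$$
a contradiction. So every point that drops lies in one of these sets.

**Step 3: conclusion.** By (S6), some graph node $z$ drops at none of the scales. Summing the increments and using (S7), we find $\ell>N^{2\gamma}$ with
$$\psi_\ell(z)\ge-C_0\ell_0-1=:-A.$$
This says that $\sup_{B(z,e^{-\ell})}|h|\ge(\sup_{\Omega'}|h|)^A$. By Cauchy's estimate, $h$ varies on this ball by at most $Ce^{-\ell}\le\exp(-N^\gamma)$. This proves (4.1). ∎

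## S5. Proof of Theorem 4.3

We use three classical facts about real polynomials [19].

- **Pólya.** A monic polynomial of degree $j$ has modulus at most $a^j$ on a set of length at most $4a$.
- **V. Markov.** If $\deg O\le D$, then $|O^{(j)}(0)|\le(D/\delta)^j\max_{[-\delta,\delta]}|O|$.
- **Remez.** If $\deg O\le D$ and $R>0$, then $|O|\ge e^{-RD}\max_{[-\delta,\delta]}|O|$ on at least a fraction $\tanh^2(R/2)$ of $[-\delta,\delta]$.

The next lemma will show that the nonlocal layers cannot cancel the response of the pointwise path. Its proof is a sample-compression argument in the style of Littlestone and Warmuth.

**Lemma S3.** *Let $\mathcal E\subset\mathbb R^\Gamma$ be a fixed subspace, let $j\ge1$, and put $J=j\dim\mathcal E$. With probability at least $1-(M+1)^J2^{J-M}$, all $R_0,\dots,R_{j-1}\in\mathcal E$ satisfy*
$$\max_{x\in\Gamma}\Big|\xi_x^j+\sum_{a<j}R_a(x)\xi_x^a\Big|\ge\frac{(8\Lambda)^{-j}}{J+1}.$$

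*Proof.* Write the expression as $\xi_x^j-\mathbf a_x\cdot\mathbf c$, where $\mathbf a_x\in\mathbb R^J$ depends only on $x$ and $\xi_x$. Suppose that the bound fails for some $\mathbf c$.

Choose rows $(\mathbf a_x)_{x\in S}$ that form a basis of maximal volume of the row space. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $\mathbf c_S$ be the minimum-norm least-squares solution of $\mathbf a_x\cdot\mathbf c_S=\xi_x^j$ for $x\in S$. It solves these equations exactly, so
$$|\xi_x^j-\mathbf a_x\cdot\mathbf c_S|\le(8\Lambda)^{-j}\qquad\text{for all }x.$$

For a fixed $S$, condition on $\xi|_S$. By Pólya's bound, each remaining node satisfies this inequality with probability at most $\frac12$, independently of the others. There are at most $(M+1)^J$ possible sets $S$. ∎

We now construct artificial outputs whose trained predictor is unstable. Linearity and Lemma 2.1 will transfer the instability to the actual outputs.

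**Step 0: the good event and the parameters.** Fix a noninteger $r'\in(0,r)$, with $r'>1$ in case (a). Choose $B$ such that $\sup|g|\le B$ on $\operatorname{supp}\nu$. Enlarge $B$ so that, for large $N$, with probability at least $1-\theta/4$, all $\|\varphi_i\|_{C^{r'}}\le B$ and the grid means of the $\varphi_i$ differ by at least $1/B$.

We apply Lemmas S1 and S2 with $2B$. Choose $\Omega$ so thin that $(x,s)\mapsto(x,g(x)+\varepsilon s)$ maps it into the domain of Lemma S1 at $\lambda=0$, for all $g\in\operatorname{supp}\nu$ and $\varepsilon\le1$. Choose $\rho\le\min(\rho_0,1)$ so that $\Omega'$ contains the $\rho$-neighborhood of $U$.

Apply Theorem 4.4 to each $\varphi_i$ with failure probability $\theta/(4n)$. Decrease $\gamma$ so that $\gamma(d+2)\le d/2$. Steps 1–4 take place on the intersection of these events. The constants $B,\rho,A,\gamma$ do not depend on $\varepsilon,\delta,q$.

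Let $\alpha\le1/(8A)$, and let $\kappa$ be given by Lemma S2. We need an integer $m\ge1$ and numbers $\beta,R>0$ satisfying
$$C_1m\beta\le\kappa,\qquad 
\beta\log\frac{32\Lambda}{\rho\varepsilon}\le\frac1{4A},\qquad 
\beta\log\frac{32\Lambda e^{R+3}\alpha}{\rho\beta}\le\frac\alpha2,\tag{S8}$$
$$\delta\le\rho e^{-R-2},\qquad 
\frac{\delta\beta\,e^{-2R\alpha/\beta}}{32e\Lambda\alpha}\ge e\,\eta_m,\qquad\text{where }\eta_m=C_1\varepsilon m^{-r'}.\tag{S9}$$
Here $C_1\ge1$ is a large constant independent of $\varepsilon,\delta,q$.

- In case (a), take $\alpha=1/(8A)$, $\beta=\kappa/(C_1m)$ and $R=\beta/\alpha\le1$. We may assume $\delta\le\rho e^{-3}$, since restricting the amplitudes only changes $q$ by a constant factor. The left side of the second inequality in (S9) is of order $1/m$. As $r'>1$, all conditions hold for large $m$.
- In case (b), take $R\ge1$ with $\tanh^2(R/2)>q$, and take $\alpha=1/(16AR)$ and $m=1$. Define $\beta$ by equality in the second condition of (S8). Then $e^{-2R\alpha/\beta}=(\rho\varepsilon/(32\Lambda))^{1/2}$. For $\delta\le\rho e^{-R-2}$, all conditions hold once $\varepsilon$ is small.

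Put
$$\tau=\tfrac12\min(\log t,N^\gamma),\qquad j=\lfloor\beta\tau\rfloor,\qquad D=\lceil\alpha\tau\rceil.$$
By increasing the constant $C$ in the theorem, we may assume that $\tau/\log N$ is as large as needed. In particular, $1\le D/j\le2\alpha/\beta$. By symmetry, it suffices to treat inputs with $I=1$.

**Step 1: artificial outputs.** By Jackson's theorem, there is a trigonometric polynomial $p_m$, of degree at most $m$ in each variable, with
$$\sup|\varepsilon(\varphi_1-P_K\varphi_1)-p_m|\le\eta_m.$$
With $\chi_1$ as in Section S3, define
$$P(v,x,s)=\chi_1(\bar v)\,\big(s-P_Kv(x)-p_m(x)\big)^j.$$
This is a polynomial in $Z$ of degree at most $dmj+n$, with $|P|_1\le C_\varepsilon C^{mj}$. By (S8), Lemma S2 applies and gives $F=\omega P$.

Put $\zeta(x)=F(\varepsilon\varphi_1,x,\varepsilon\varphi_1(x))$ and $y(v,x)=\mathbf 1_{I=1}\,\zeta(x)$. On $\operatorname{supp}\pi$, the value $P(v,x,v(x))$ does not depend on $g$, and it vanishes unless $I=1$. Therefore
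$$|\zeta|_\infty\le\eta_m^j,\qquad |y-\mathcal RF|\le2e^{-\tau}.\tag{S10}$$
If $\nu=\delta_0$, then $y=\mathcal RF$ exactly.

Let $f^*=f_t[y]$. In both time ranges of the theorem, (3.3) gives
$$\|f^*\|_{\mathcal H}\le3e^{\alpha\tau},\qquad\|\mathcal Rf^*-y\|_{L^2}\le3e^{(\alpha-1)\tau}.$$
By Markov's inequality, outside a set of inputs of $\pi$-measure $1/N$,
$$\max_{x\in\Gamma}|(f^*-P)(v,x,v(x))|\le3\sqrt{NM}\,e^{(\alpha-1)\tau}+e^{-\tau}\le e^{-\tau/2}.$$
Fix such an input $v=\varepsilon\varphi_1+g$.

**Step 2: the predictor follows $P$ off the graph.** By Lemma S1 and (S8), the function
$$(x,s)\mapsto(f^*-P)\big(v,x,g(x)+\varepsilon s\big)$$
is holomorphic on $\Omega$ and bounded by $Ce^{\alpha\tau}$. Theorem 4.4 bounds it on $\Omega'$ by
$$Ce^{\alpha\tau}(2e^{-\tau/2})^{1/A}\le e^{-\tau/(4A)}.$$
For this $v$, the polynomial $P$ is monic of degree $j$ in $s$. Cauchy's estimate and (S8) give, at every node,
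$$\Big|\frac1{j!}\partial_s^jf^*(v,x,v(x))-1\Big|\le(\rho\varepsilon)^{-j}e^{-\tau/(4A)}\le(32\Lambda)^{-j}.\tag{S11}$$

**Step 3: the nonlocal response does not cancel this term.** Put $o_x(\lambda)=f^*(v+\lambda\xi)(x)$. By Lemma S1, it is holomorphic for $|\lambda|<\rho$ and bounded by $Ce^{\alpha\tau}$. The chain rule gives
$$\frac{o_x^{(j)}(0)}{j!}=\sum_{a=0}^j\xi_x^a\,R_a(x,v(x)),\qquad 
R_a(x,s)=\frac{\partial_\lambda^{j-a}\partial_s^a\,f^*(v+\lambda\xi,x,s)}{(j-a)!\,a!}\bigg|_{\lambda=0}.$$
The coefficient $R_j$ is controlled by (S11).

The other $R_a$ may depend on all of $\xi$. However, they are holomorphic on a fixed neighborhood of $[0,1]^d\times[-2B,2B]$ and bounded there by $Ce^{\alpha\tau}(2/\rho)^j\le e^\tau$. On the box, each is therefore within $e^{-\tau}$ of a real polynomial of degree at most $C\tau$.

Let $\mathcal E$ consist of the restrictions of all polynomials of this degree to the points $(x,v(x))$. This space does not depend on $\xi$, and $J=j\dim\mathcal E\le C\tau^{d+2}\le C\sqrt M$. By Lemma S3, outside a set of $\xi$ of probability $1/N$, some node $x$ satisfies
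$$\frac{|o_x^{(j)}(0)|}{j!}\ge\frac{(8\Lambda)^{-j}}{J+1}-(32\Lambda)^{-j}-je^{-\tau}\ge(16\Lambda)^{-j}.$$

**Step 4: from a derivative to many amplitudes.** Let $O$ be the Taylor polynomial of degree $D$ of this $o_x$. By V. Markov's inequality,
$$\max_{[-\delta,\delta]}|O|\ge S_0:=\Big(\frac{\delta j}{16e\Lambda D}\Big)^j.$$
On $[-\delta,\delta]$, Cauchy's estimate and (S8)–(S9) give
$$|o_x-O|\le Ce^D(\delta/\rho)^D\le Ce^{-D-RD}\big(\delta e^{R+2}/\rho\big)^j\le\tfrac12S_0e^{-RD}.$$
By Remez's inequality and (S9), at least a fraction $\tanh^2(R/2)$ of the amplitudes satisfy
$$|o_x(\lambda)|\ge\tfrac12S_0e^{-RD}\ge\tfrac12e^j\eta_m^j.\tag{S12}$$

**Step 5: the actual outputs.** By linearity of the flow, for every grid function $v'$,
$$f_t(v')(x)=w(v',x)\cdot u_1+\text{terms not involving }u_1.$$
The vector $w(v',x)$ depends on the data only through the grid values of $\varphi_1,\dots,\varphi_n$. For the artificial outputs, $f^*(v')(x)=w(v',x)\cdot\zeta$. Thus (S10) and (S12) imply
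$$\max_{x\in\Gamma}|w(v+\lambda\xi,x)|\ge\frac{e^j}{2\sqrt M}.\tag{S13}$$

Now return to the full probability space. Condition on all $\varphi_i|_\Gamma$, on $u_2,\dots,u_n$, and on $(I,g,\xi,\lambda)$ with $I=1$. These variables determine whether (S13) holds, and they determine a maximizing node $x$.

The prediction error at that node is an affine function of $u_1$. Its gradient is $w$ minus the $x$th coordinate vector, so it has norm at least $|w|-1$. By Lemma 2.1, for a suitable $C$,
$$\mathbb P\Big(I=1,\ \text{(S13) holds, and }\|f_t(v+\lambda\xi)-u\|\le e^jN^{-C}\Big)\le N^{-3}.$$
The probability is over the data, $v$, $\xi$, and a uniform $\lambda\in[-\delta,\delta]$.

Apply Markov's inequality twice. Outside a set of data of probability $1/N$, and then outside a set of pairs $(v,\xi)$ of probability $1/N$, this exceptional event removes at most a fraction $1/N$ of the amplitudes. Combining this with Steps 1–4, at least a fraction $\tanh^2(R/2)-1/N$ of the amplitudes satisfy
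$$\|f_t(v+\lambda\xi)-u\|\ge e^jN^{-C}\ge e^{\beta\tau/2}.$$
A union bound over the $n$ values of $I$ proves both lower bounds, with $c=\beta/4$.

Finally, $\|u\|_{L^2}\le C$ with probability at least $1-\theta/4$. Then (3.3) with $F=0$ gives $\|f_t\|_{\mathcal H}\le C\sqrt t$. Since the kernel is bounded on bounded inputs, the upper bound follows. ∎
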